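# Three Oscillators Decide Complete Synchronization of All-to-All van der Pol Networks with a Given Total Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an all-to-all network where each oscillator transmits through its own coupling matrix, the contraction criterion for complete synchronization involves only the sum $A$ of these matrices. We determine the sums $A$ that really guarantee synchronization of identical van der Pol oscillators in Liénard form, and of a class of related cubic oscillators. Let $M$ be the Jacobian of one oscillator at the origin minus $A$, and suppose its off-diagonal entries are nonzero. All networks with total coupling $A$, of any size and with arbitrary real coupling matrices, synchronize from all initial conditions if and only if $|(e^{tM})_{22}|\le1$ for all $t\ge0$. This happens exactly when the virtual system is nonexpansive in some norm. When the inequality fails, some network of three oscillators does not synchronize. Three cannot be replaced by two.

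> **Contraction theory proves synchronization by treating the field shared by the oscillators as an arbitrary input. This looks wasteful, since a real network must generate that field itself, through constant linear couplings. We show that for van der Pol oscillators nothing is wasted if only the total coupling is known. Three oscillators can generate, to any required accuracy, the input that is worst for their own synchronization.**

## I. Introduction

*Complete synchronization* means that the differences between the states of coupled oscillators tend to zero. Contraction theory [1] establishes it by means of a *virtual system*, of which every node trajectory is a particular solution. Wang and Slotine [2] developed this method and found that two van der Pol (vdP) oscillators synchronize once the sum of their two coupling gains is large enough. Zhang, Asadi-Zeydabadi and Tagg [3] studied all-to-all networks in which node $j$ acts on all the others through a matrix $A_j$. Their criterion depends only on the *total coupling* $A=\sum_jA_j$. The individual matrices are unrestricted, and several in their star example are indefinite.

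This raises a question. For which $A$ is synchronization guaranteed, however $A$ is split among the nodes? The answer is the best possible criterion of the kind given in [3].

Known sufficient conditions for global synchronization use dissipativity [4], non-Euclidean norms on special graphs [5], or estimates particular to Stuart–Landau oscillators [6]. Exact conditions are known for a different problem, the stability of a planar linear system with an arbitrary time-varying gain [7]. Such stability is closely tied to the existence of a Lyapunov norm [8], and Section II is an elementary instance of that theory. It supplies no converse for networks, because there the gain is determined by the states of the nodes.

Our main contribution is this converse. When the virtual system is nonexpansive in no norm, we find three oscillators with constant couplings that fail to synchronize. In the main case they have a nonsynchronous periodic solution. We also exhibit total couplings that synchronize every pair of oscillators but not every triple. For example, take vdP oscillators with damping parameter $2$, frequency $1$ and $A=kI$. The criterion of [3] requires $k>2$, and all Jacobians of the virtual system are Hurwitz for $k>1$. The exact condition is $k\ge1.27846\ldots$.

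The counterexamples use large indefinite matrices, as the criterion of [3] permits. We make no claim of necessity for equal or positive semidefinite $A_j$.

Section II treats the virtual system, Section III contains the main results, and Section IV applies them to particular oscillators. The two longer proofs are in the appendices. Throughout, $E=\operatorname{diag}(1,0)$, $\hat y=(0,1)^T$, and $C$ denotes a constant that may change from line to line.

## II. Contraction Theory

We consider oscillators with state $z=(x,y)^T$ and vector field

$$f(z)=Jz-\begin{pmatrix}\alpha x^3/3\\0\end{pmatrix},\qquad J=\begin{pmatrix}\gamma&\omega\\-\omega&-\kappa\end{pmatrix},\qquad \alpha,\omega>0,\quad\kappa\ge0. \tag{1}$$

The case $\kappa=0$ is the vdP oscillator in the form used in [3]. Rescaling $z$, we take $\alpha=1$ in all proofs. The network is

$$\dot z_i=f(z_i)+\sum_{j=1}^NA_j(z_j-z_i),\qquad i=1,\dots,N, \tag{2}$$

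with real $2\times2$ matrices $A_j$. Put

$$A=\sum_jA_j,\qquad M=(m_{ij})=J-A,\qquad\phi(t)=(e^{tM})_{22}.$$

Every node solves the virtual system $\dot z=f(z)-Az+\sum_jA_jz_j(t)$, whose Jacobian is $M-x^2E$. The difference $\mathbf e=(\xi,\eta)^T=z_i-z_j$ satisfies

$$\dot{\mathbf e}=(M-qE)\mathbf e,\qquad q=\tfrac13(x_i^2+x_ix_j+x_j^2)\ge\max\{x_i^2/4,\ \xi^2/12\}. \tag{3}$$

Differences therefore grow at most exponentially, and it follows that solutions of (2) exist for all $t\ge0$.

The *matrix measure* of a norm is $\mu(B)=\lim_{h\downarrow0}(\|I+hB\|-1)/h$. It is subadditive, and $\mu(B)\le0$ if and only if $\|e^{tB}\|\le1$ for all $t\ge0$. If $\mu(B(t))\le-r$ for all $t$, then solutions of $\dot{\mathbf e}=B(t)\mathbf e$ satisfy $\|\mathbf e(t)\|\le e^{-rt}\|\mathbf e(0)\|$ (see [5]).

**Definition 2.1 (Nonexpansive virtual system).** The virtual system is *nonexpansive* in a norm if $\mu(M-qE)\le0$ for all $q\ge0$.

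**Proposition 2.1.** *Let $m_{12}m_{21}\ne0$. The virtual system is nonexpansive in some norm if and only if*

$$|\phi(t)|\le1\quad\text{for all }t\ge0. \tag{4}$$

*Proof.* Assume (4). The entries of $e^{tM}$ are linear combinations of $\phi,\dot\phi,\ddot\phi$. These are bounded, since $\phi$ is a bounded exponential polynomial. As $m_{21}\neq0$, the formula
$$\|\mathbf e\|=\sup_{t\ge0}|(e^{tM}\mathbf e)_2|$$
defines a norm. Both $e^{tM}$ and the projection $\Pi=I-E$ have norm at most one. Hence $\mu(M)\le0$ and $\mu(-E)=\mu(\Pi-I)\le0$, and subadditivity applies.

Conversely, nonexpansiveness bounds by one the norms of $e^{tM}$ and of $\Pi=\lim_{q\to\infty}e^{(M-qE)/\sqrt q}$. Since $\Pi e^{tM}\hat y=\phi(t)\hat y$, we obtain (4). ∎

Thus a brief interval of very large $q$ resets $\xi$ to zero, and $\phi(t)$ is the gain between two resets a time $t$ apart. More generally, since $-E\mathbf e=-\mathbf e+\eta\hat y$, variation of constants gives

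$$\mathbf e(t)=e^{-\int_{t_0}^tq}\,e^{(t-t_0)M}\mathbf e(t_0)+\int_0^{t-t_0}e^{rM}\hat y\;\eta(t-r)\,\pi_t(dr). \tag{5}$$

Here $\pi_t(dr)=q(t-r)\exp(-\int_{t-r}^tq)\,dr$ is a positive measure of mass at most one.

## III. Complete Synchronization with a Given Total Coupling

**Definition 3.1 ($N$-synchronizing matrix).** A matrix $A$ is *$N$-synchronizing* if, for all real $A_1,\dots,A_N$ with sum $A$, every solution of (2) satisfies $z_i-z_j\to0$ for all $i,j$. Convergence to a common equilibrium is allowed.

Adding a node with zero coupling matrix shows that an $(N+1)$-synchronizing matrix is $N$-synchronizing.

### A. The Exact Criterion

**Theorem 3.1.** *For the oscillators (1), suppose $m_{12}m_{21}\ne0$. The following are equivalent:*

1. *$A$ is $N$-synchronizing for every $N$;*
2. *$A$ is $3$-synchronizing;*
3. *$|(e^{tM})_{22}|\le1$ for all $t\ge0$;*
4. *the virtual system is nonexpansive in some norm.*

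The main step in the proof is the following construction.

**Theorem 3.2.** *Suppose that $m_{12}m_{21}\ne0$, that $m_{22}\le0$, that no eigenvalue of $M$ has positive real part, and that (4) fails. For every sufficiently small $\epsilon>0$ there is $\lambda>0$ such that the three-node network with coupling matrices*

$$A_0=A+\epsilon^{-7}E,\qquad A_\pm=-\frac12\begin{pmatrix}\epsilon^{-7}&\pm\lambda m_{12}\epsilon^{-3}\\0&0\end{pmatrix} \tag{6}$$

*has a nonsynchronous periodic solution.*

*Proof.* See Appendix A. ∎

In this solution the nodes form a tight cluster, with node $0$ almost midway between the other two. The cubic term displaces node $0$ slightly from the midpoint, and the coupling amplifies the displacement. This turns $x=0$ into a saddle for the motion of the cluster. The cluster waits near the saddle, makes a brief excursion to large $|x|$, and returns. Each excursion acts as a reset, and $\lambda$ is tuned so that the resets occur at the required times.

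**Lemma 3.1.** *A solution of (2) with bounded differences is bounded.*

*Proof.* Each node solves $\dot z=f(z)+(g_1,g_2)^T$ with $g_1,g_2$ bounded. Choose $K$ with $K\omega=1+\sup|g_2|$, and put
$$H=\tfrac12(x^2+y^2)-Kxy(1+y^2)^{-1/2}.$$
Differentiation gives $\dot H\le-x^4/3+C(1+|x|^3)-|y|$, which is negative outside a compact set. Since $H\to\infty$ as $|z|\to\infty$, the solution is bounded. ∎

*Proof of Theorem 3.1.* Clearly 1 implies 2, and Proposition 2.1 shows that 3 and 4 are equivalent.

*3 implies 1.* By Proposition 2.1 and Lemma 3.1, every solution has a compact invariant limit set $\Omega$. Fix a pair of nodes. Take an entire solution in $\Omega$ on which $|\eta(0)|=L:=\max_\Omega|\eta|$.

Let $t=0$ and $t_0\to-\infty$ in (5). The first term tends to zero. This is clear if $\int_{-\infty}^0q=\infty$, since $e^{tM}$ is bounded. Otherwise $\xi$ is square integrable on $(-\infty,0)$ and has bounded derivatives of all orders. Then $\xi,\dot\xi\to0$ as $t\to-\infty$, and $\eta\to0$ because $m_{12}\ne0$.

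Hence $L\le L\int|\phi|\,d\pi_0$. The function $\phi$ is analytic, and it is nonconstant because $\dot\phi(0)=m_{22}$ and $\ddot\phi(0)=m_{22}^2+m_{12}m_{21}$. So $|\phi|<1$ almost everywhere, the integral is less than one, and $L=0$. Since $m_{21}\neq0$, also $\xi=0$ on $\Omega$.

*2 implies 3.* Suppose (4) fails. Two nodes with $A_1=A_2=A/2$ have antiphase solutions $z_1=-z_2=z$, where

$$\dot z=Mz-(x^3/3,\,0)^T. \tag{7}$$

If an eigenvalue of $M$ has positive real part, the center-stable manifold theorem [9] shows that the points attracted to the origin form a null set. Thus $A$ is not $2$-synchronizing.

If $m_{22}>0$, choose $r>0$ with $r|m_{21}|<m_{22}$. For large $y_*$ the wedge $\{|x|\le ry,\ y\ge y_*\}$ is forward invariant under (7), because the cubic term dominates on its sides. Inside it $y$ grows exponentially, so again $A$ is not $2$-synchronizing.

In the remaining case Theorem 3.2 applies. ∎

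The excluded matrices are easily classified.

**Proposition 3.1.** *If $m_{12}m_{21}=0$, then $A$ is $N$-synchronizing for every $N$ if and only if $m_{11}\le0$ and $m_{22}<0$. Otherwise it is not $2$-synchronizing.*

*Proof.* Assume the two inequalities. If $m_{21}=0$, then $\eta\to0$. In either case $\dot\xi=(m_{11}-q)\xi+o(1)$ with $q\ge\xi^2/12$. Hence $\xi\to0$, and then $\eta\to0$.

If $m_{11}>0$ or $m_{22}>0$, then $M$ has a positive eigenvalue and we use (7) as above. If $m_{22}=0$, then (7) either conserves $y$ or has a line of equilibria. ∎

### B. Two Oscillators Are Not Enough

**Theorem 3.3.** *Suppose that $M$ is Hurwitz, that (4) holds, and that $|\phi(T)|=1$ for some $T>0$. Then every matrix sufficiently close to $A$ is $2$-synchronizing, while $A-\epsilon I$ is not $3$-synchronizing for any $\epsilon>0$.*

*Proof.* See Appendix B. ∎

## IV. Networks of the (Duffing) van der Pol and Rayleigh Systems

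### A. Van der Pol Oscillators

Let $\kappa=0$, $\omega=1$ and $A=kI$. Theorem 3.1 gives the following threshold.

**Corollary 4.1.** *All vdP networks (2) with total coupling $kI$ synchronize from all initial conditions if and only if*

$$k\ge k_*(\gamma):=\sup_{t>0}\frac1t\log|(e^{tJ})_{22}|.$$

**Example.** For $\gamma=2$ we have $(e^{tJ})_{22}=(1-t)e^t$. Hence $k_*=1+w=1.27846\ldots$, where $we^w=1/e$.

For $1<k<k_*$, every matrix $M-qE$ with $q\ge0$ is Hurwitz. The synchronous limit cycle is also linearly stable, since its transverse Floquet exponents are those of one oscillator shifted by $-k$. Nevertheless, Theorem 3.2 gives three oscillators that never synchronize. For $k$ just below $k_*$, Theorem 3.3 shows that two always do.

No constant quadratic metric works for $k<2$. Nonexpansiveness as $q\to\infty$ forces such a metric to be diagonal, and then $m_{11}\le0$ is necessary.

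**Example.** For $0<\gamma<2$, write $\gamma=2\sin\vartheta$ with $0<\vartheta<\pi/2$. Then
$$(e^{tJ})_{22}=e^{\gamma t/2}\,\frac{\cos(t\cos\vartheta+\vartheta)}{\cos\vartheta}.$$
The fraction has modulus at most one until $t\cos\vartheta=\pi-2\vartheta$. It attains its largest modulus at $t\cos\vartheta=\pi-\vartheta$. Therefore

$$\frac{\cos\vartheta\,\log\sec\vartheta}{\pi-\vartheta}\le k_*-\frac\gamma2\le\frac{\cos\vartheta\,\log\sec\vartheta}{\pi-2\vartheta},$$

and $k_*=\gamma/2+\gamma^2/(8\pi)+O(\gamma^3)$ as $\gamma\to0$. The supremum defining $k_*$ is attained, so Theorem 3.3 applies here too.

### B. Duffing van der Pol and Rayleigh Oscillators

Consider the Duffing van der Pol equation
$$\ddot x+(\alpha x^2-\gamma_0)\dot x+\omega_0^2x+\varepsilon x^3=0,\qquad\alpha>0,\quad\varepsilon\ge0.$$
It takes the form (1) with $\kappa=3\varepsilon/\alpha$, $\gamma=\gamma_0+\kappa$ and $\omega^2=\omega_0^2+\kappa\gamma$, provided the last quantity is positive. The case $\kappa=1$ is the transformation used in [3]. Since $(J+\kappa I)/\omega$ is a vdP matrix, the exact condition for $A=kI$ in these coordinates is

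$$k\ge\omega\,k_*\!\left(\frac{\gamma+\kappa}{\omega}\right)-\kappa.$$

The Rayleigh equation $\ddot p+(\beta\dot p^2-\gamma)\dot p+\omega^2p=0$ with $\beta>0$ takes the form (1) under $x=\dot p$, $y=-\omega p$. This change is linear, so Section III applies to all linear couplings through position and velocity. Oscillators with both a Rayleigh term and a vdP term are not covered.

## Appendix A: Proof of Theorem 3.2

Put $a=m_{11}$, $b=-m_{12}m_{21}$ and $d=-m_{22}\ge0$. If $b<0$, a diagonal similarity makes $M$ symmetric and negative semidefinite without changing $\phi$, so (4) holds. Hence $b>0$. After multiplying $\eta$ by $m_{12}$, equation (3) reads

$$\dot\xi=(a-q)\xi+\eta,\qquad\dot\eta=-b\xi-d\eta. \tag{A1}$$

Let $(\psi,\phi)$ be its solution with $q=0$ and initial value $(0,1)$.

Before the first positive zero $t_1\le\infty$ of $\psi$, we have $\phi<e^{-dt}\le1$. If $t_1<\infty$, then $\phi(t_1)$ is an eigenvalue of $e^{t_1M}$. In that case $|\phi(t_1)|\le1$ and $\phi(t+t_1)=\phi(t_1)\phi(t)$. The failure of (4) therefore gives $T_+>0$ such that

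$$\phi(T_+)<-1,\qquad\psi>0\ \text{ on }(0,T_+].$$

### 1. The rescaled network

Put $\delta=\epsilon^3$ and $s=t/\epsilon$. Introduce variables $P,W,X,Y,Z,V$ by

$$x_0=\epsilon^{-1/2}P,\qquad\omega y_0=\epsilon^{-3/2}V,\qquad x_\pm=\epsilon^{-1/2}(P-\delta^2W\pm\delta X),$$
$$m_{12}(y_\pm-y_0)=-\epsilon^{-1/2}\delta^2Z\pm\epsilon^{-3/2}\delta Y.$$

With the matrices (6), the coupling term of node $0$ is $\epsilon^{-3/2}(W-\lambda Y,0)^T$. Writing a prime for $d/ds$, the network is exactly

$$\begin{aligned}
P'&=-P^3/3+W-\lambda Y+V+\epsilon\gamma P,& Y'&=-\epsilon(\epsilon bX+dY),\\
W'&=-P^2W+PX^2+\epsilon(aW+Z)+\delta^2C_1,\quad& Z'&=-\epsilon(bW+dZ),\\
X'&=-P^2X+Y+\epsilon aX+\delta^2C_2,& V'&=-\epsilon(\epsilon\omega^2P+\kappa V),
\end{aligned}\tag{A2}$$

where $C_1=PW^2-WX^2-\delta^2W^3/3$ and $C_2=2PWX-X^3/3-\delta^2W^2X$. In every region used below,
$$P=O(\epsilon^{-1/2}),\qquad X=O(\epsilon^{-1}),\qquad W=O(\epsilon^{-3/2}),$$
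so that $\delta^2C_i=O(\epsilon^2)$.

The vector field (A2) is odd. It thus suffices to find a solution with $Y(0)=1$ that reaches the negative of its initial state.

### 2. The limit problem

Setting $\epsilon=0$, $Y=1$ and $V=0$ gives

$$P'=-P^3/3+W-\lambda,\qquad W'=P(X^2-PW),\qquad X'=1-P^2X. \tag{A3}$$

For $P>0$ use the variables $n=1/P$, $\theta=W/P^3$, $\rho=X/P^2$ and the time $d\tau=P^2ds$. Then

$$\begin{aligned}
n_\tau&=n(\tfrac13-\theta+\lambda n^3),\\
\theta_\tau&=\rho^2-3\theta^2+3\lambda n^3\theta,\\
\rho_\tau&=-(\tfrac13+2\theta-2\lambda n^3)\rho+n^4.
\end{aligned}\tag{A4}$$

The origin has eigenvalues $\frac13,0,-\frac13$. By the strong unstable manifold theorem [9], the solutions that tend to it exponentially as $\tau\to-\infty$ form a smooth curve, tangent to the $n$-axis and depending continuously on $\lambda$. Comparing Taylor coefficients on this curve gives
$$\rho\sim\tfrac35n^4,\qquad\theta\sim\tfrac{27}{200}n^8.$$

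Let $\Gamma_\lambda(s)$ be the solution of (A3) given by the branch $n>0$, with $s=\int_{-\infty}^\tau n^2\,d\tau$. As $s\downarrow0$, we have $P\to\infty$ and $W,X\to0$. The quantities $W$, $X$, $X'$ and $U:=X^2-PW$ are positive for small $s$.

**Lemma A.1.** *There are $0<\lambda_1<\lambda_2$ with the following property. For every large $s_*$ there is an interval $[\lambda_-,\lambda_+]\subset[\lambda_1,\lambda_2]$ on which $\Gamma_\lambda(s_*)$ exists and satisfies*

$$0\le P\le\sqrt{3/(2s_*)},\qquad0\le W\le\lambda,\qquad X\ge2s_*/5.$$

*At $\lambda=\lambda_-$ it has $P>0$ and $W=\lambda$. At $\lambda=\lambda_+$ it has $P=0$ and $W<\lambda$.*

*Proof.* For $\lambda>0$, let $s(\lambda)\le\infty$ be the first time at which $P=0$ or $W=\lambda$. Before that time $P'<-P^3/3$. Hence $P^2\le3/(2s)$, and then $2s/5\le X\le s$. The identities

$$X''=-P^2X'-2PP'X,\qquad U'=-P^2U+2XX'-P'W$$

show successively that $X'$ and $U$ stay positive up to and including time $s(\lambda)$. In particular, $W$ increases.

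The line $\{P=0,\ W=\lambda\}$ is invariant, so it is never reached. A finite $s(\lambda)$ is therefore of one of two types:

- type I: $W=\lambda$, $P>0$ and $W'>0$;
- type II: $P=0$, $W<\lambda$ and $P'<0$.

Both crossings are transversal. So $s(\lambda)$ is continuous with values in $(0,\infty]$, and the type is locally constant where $s(\lambda)$ is finite.

For $\lambda=0$, both $P$ and $W$ are positive for small $s$. By continuity, every small $\lambda>0$ has type I.

Before $s(\lambda)$ we have $W'\le PX^2$, which gives $W\le s^{5/2}/2$. For $s\le1$ this implies $P'\le-P^3/3-\lambda+\frac12$. If $\lambda$ is large, $P$ therefore reaches zero before time $1$, and the type is II.

Fix $\lambda_1<\lambda_2$ of types I and II, and let $s_*>\max\{1,s(\lambda_1),s(\lambda_2)\}$. The parameters in $[\lambda_1,\lambda_2]$ with $s(\lambda)\le s_*$ form two disjoint closed sets, one of each type. Let $\lambda_+$ be the least element of the second set, and let $\lambda_-$ be the greatest element of the first below $\lambda_+$. Then $s(\lambda)>s_*$ between them, and $s(\lambda_\pm)=s_*$ by continuity. ∎

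### 3. Constants and initial data

Choose the following, in order.

- $T_-\in(0,T_+)$, with $|a|T_-\le\frac12$ and $\phi\ge\frac12$ on $[0,T_-]$.
- $\nu\in(0,\frac14)$, with $\psi>2\nu$ on $[T_-,T_+]$ and $\phi(T_+)<-1-2\nu$.
- $c\in(0,\frac1{10}]$, so small that the solution of (A1) from $(0,1)$ stays within $\nu/2$ of $(\psi,\phi)$ on $[0,T_+]$ whenever $q\ge0$ and $\int q\le3c^2$. Gronwall's inequality permits this.
- $K_0=1+\max_{[0,T_+]}(|\psi|+|\phi|)$ and $K_1=1+bT_+\lambda_2K_0$.

Define

$$R=W-\lambda Y+V,\qquad u=P/|X|^{1/2},\qquad v=R/|X|^{3/2},\qquad u_\pm=u\pm v.$$

We fix $Y(0)=1$ and $u_+(0)=c$. The other four initial values, together with $T$ and $\lambda$, range over the box $\mathcal Q$ given by

$$|u_-(0)|\le c/2,\qquad\nu\le-\epsilon X(0)\le K_0,\qquad|Z(0)|\le K_1,\qquad|V(0)|\le\epsilon,$$
$$T_-\le T\le T_+,\qquad\lambda_-\le\lambda\le\lambda_+.$$

### 4. The excursion

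**Lemma A.2.** *Fix $s_*$ as in Lemma A.1. As $\epsilon\to0$, uniformly on $\mathcal Q$, the solution of (A2) satisfies at $s=s_*$*

$$(P,W,X)=\Gamma_\lambda(s_*)+o(1),\qquad Y=1+o(1),\qquad Z=Z(0)+o(1),\qquad V=V(0)+o(\epsilon).$$

*Proof.* It suffices to consider sequences $\epsilon\to0$ along which the parameters converge. Initially $u,v\in[c/4,3c/4]$. So $n$ is comparable to $\sqrt\epsilon$, $\rho$ is bounded, and $\theta$ lies in a compact subset of $(0,\infty)$.

Suppose for the moment that $(n,\theta,\rho)$ stays bounded, that $n\ge\sqrt\epsilon/C$, and that $\tau\le C\log(1/\epsilon)$. Then (A2) gives
$$Y_\tau=O(\epsilon),\qquad Z_\tau=O(\sqrt\epsilon),\qquad V_\tau=O(\epsilon^2).$$
Thus $Y,Z,V$ obey the stated estimates. Moreover, (A4) holds with three changes:

- $\lambda$ is replaced by $\lambda Y-V=\lambda+o(1)$;
- the term $n^4$ is replaced by $Yn^4$;
- errors $O(\epsilon)$ appear in $n_\tau/n$, $\theta_\tau$ and $\rho_\tau$.

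The next two paragraphs verify the suppositions until $n$ reaches a small fixed number $\beta$.

On the plane $n=0$, a solution of (A4) with $\theta>0$ keeps $\theta>0$. Hence $\rho\to0$, and then $\theta\to0$. By continuous dependence, after a bounded $\tau$-time our solution has $0<\theta<\beta$ and $|\rho|<\beta$, with $n$ still comparable to $\sqrt\epsilon$.

While $n\le\beta$, the equation $W'=-(P^2-\epsilon a)W+PX^2+O(\epsilon)$ keeps $W\ge-C\epsilon$, so $\theta\ge-C\epsilon$. For small $\beta$, the vector field points inward on the faces $\theta=\beta$ and $|\rho|=\beta$. Also $n/4\le n_\tau\le n$. So $n$ reaches $\beta$ at a time $\tau_\epsilon\to\infty$ with $\tau_\epsilon=O(\log(1/\epsilon))$.

Shift $\tau_\epsilon$ to zero and pass to a subsequence. The limit solves (A4) on $(-\infty,0]$, with
$$0<n\le\beta e^{\tau/4},\qquad0\le\theta\le\beta,\qquad|\rho|\le\beta.$$
Since $\rho$ is bounded, its equation gives $\rho=O(e^\tau)$. Therefore $\theta_\tau+3\theta^2=O(e^{3\tau/4})$. It follows that $\theta^2$ is integrable, so $\theta\to0$ along a sequence $\tau\to-\infty$. Integrating from that sequence gives $\theta=O(e^{3\tau/4})$.

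The limit thus lies on the strong unstable manifold, and it is $\Gamma_\lambda$. The elapsed times $s=\int n^2d\tau$ converge by dominated convergence. Ordinary continuous dependence for (A2) carries the convergence on to time $s_*$. ∎

### 5. The waiting phase

Let $\hat s$ be the first time $s\ge s_*$ at which $|u_+|=c$ or $s=T/\epsilon$. Put $\hat t=\epsilon\hat s$. The set $\{|u_+|\le c,\ |u_-|\le c/2\}$ will act as an isolating block in the sense of Conley [10].

**Lemma A.3.** *If $s_*$ is large enough, then for all small $\epsilon$ the time $\hat s$ is continuous on $\mathcal Q$. On $[s_*,\hat s]$ we have $X>0$, $|u_-|<c/2$, and*

$$|\epsilon X-\psi(\epsilon s)|<\nu,\qquad|Y-\phi(\epsilon s)|<\nu,$$
$$|Z-e^{-d\epsilon s}Z(0)|<K_1,\qquad|V-e^{-\kappa\epsilon s}V(0)|<\epsilon.$$

*If $\lambda=\lambda_\pm$, then $\hat t<T$ and $u_+(\hat s)=\mp c$.*

*Proof.* Put $\bar u=\max\{|u_+|,|u_-|\}$. We work on the maximal interval starting at $s_*$, inside $[s_*,\hat s]$, on which

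$$X\ge X_*,\qquad\epsilon X\le K_0,\qquad|Y|\le K_0,\qquad|Z|\le2K_1,\qquad|V|\le2\epsilon,\qquad|u_-|\le c/2. \tag{A5}$$

The constant $X_*\ge1$ is chosen below. On this interval (A2) gives

$$P'=R-P^3/3+\epsilon\gamma P,\qquad X'=-P^2X+O(1),$$
$$R'=PX^2-P^2R+\epsilon aR+O(P^2+\epsilon).$$

In the time $d\sigma=X\,ds$, using $\epsilon\le K_0/X$, these become

$$u_\sigma=v+\tfrac16u^3+O(\bar uX^{-2}),\qquad v_\sigma=u+\tfrac12u^2v+O(\bar uX^{-3/2}+\epsilon X^{-5/2}).$$

Hence

$$(u_\pm)_\sigma=\pm u_\pm+\Delta_\pm,\qquad|\Delta_\pm|\le(\tfrac23c^2+C_*X^{-3/2})\bar u+C_*\epsilon X^{-5/2},$$

where $C_*$ is independent of $X_*$, $s_*$ and $\epsilon$. Choose $X_*$ with $C_*X_*^{-3/2}\le\min\{1/20,\ c/(5T_+)\}$. Then

$$|\Delta_\pm|\le\bar u/10+C_*\epsilon X^{-5/2}. \tag{A6}$$

By Lemmas A.1 and A.2, we can fix $s_*$ so large that $X(s_*)>2X_*$ and $\bar u(s_*)<c/2$ for all small $\epsilon$.

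Integrate the inequalities $|u_+|_\sigma\ge|u_+|-|\Delta_+|$ and $|u_-|_\sigma\le-|u_-|+|\Delta_-|$, and add. This gives

$$\int\bar u\,d\sigma\le2c+\frac15\int\bar u\,d\sigma+2C_*\epsilon\int X^{-3/2}ds.$$

The last term is at most $2c/5$, so $\int\bar u\,d\sigma\le3c$. Consequently

$$\int P^2ds\le3c^2,\qquad\int|P|\,ds\le3c,\qquad\epsilon\int|R|\,ds=O(\sqrt\epsilon). \tag{A7}$$

In the time $t$, the pair $(\epsilon X,Y)$ solves (A1) with $q=P^2/\epsilon$, up to an error $O(\epsilon^2)$. It starts at time $o(1)$ from $(0,1)+o(1)$. The choice of $c$ and (A7) give the bounds on $\epsilon X$ and $Y$.

Next, (A7) and the linear equations for $Z$ and $V$ give
$$|Z-e^{-d\epsilon s}Z(0)|\le bT_+\lambda_2K_0+o(1),\qquad V-e^{-\kappa\epsilon s}V(0)=o(\epsilon).$$

For $\epsilon s\le T_-$ we have $Y\ge\frac14$, so $X'\ge-(P^2+\epsilon|a|)X$. Hence $X\ge X(s_*)e^{-3c^2-1/2}>X_*$. At later times $X>\nu/\epsilon$.

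By (A6), $|u_-|$ strictly decreases whenever it equals $c/2$. All inequalities in (A5) are therefore strict, and they persist up to $\hat s$. Similarly, $|u_+|$ strictly increases whenever it equals $c$. This transversality makes $\hat s$ continuous.

Finally, let $\lambda=\lambda_-$. By Lemmas A.1 and A.2, both $u_+(s_*)$ and $u_-(s_*)$ tend to the same number $u_*>0$. In the region
$$\{u_+\ge u_*/2,\ |u_-|\le2u_+\},$$
estimate (A6) gives $(u_+)_\sigma\ge u_+/2$ for small $\epsilon$. It also shows that $|u_-|$ decreases on the sides $|u_-|=2u_+$. So $u_+$ reaches $c$ in bounded $\sigma$-time, and hence in bounded $s$-time.

For $\lambda=\lambda_+$, the limits satisfy $u_+=-u_-<0$. The same argument shows that $u_+$ reaches $-c$ in bounded time. ∎

### 6. Closing the orbit

The Poincaré–Miranda theorem [11] states that continuous functions $F_1,\dots,F_6$ on a six-dimensional box have a common zero if each $F_i$ takes opposite signs on the two faces of the $i$th coordinate. On $\mathcal Q$, take

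$$\begin{aligned}
F_1&=u_-(0)+u_-(\hat s),& F_2&=\epsilon X(0)+\epsilon X(\hat s)+\psi(T)-\psi(\hat t),\\
F_3&=Z(0)+Z(\hat s),& F_4&=V(0)+V(\hat s),\\
F_5&=1+Y(\hat s)+\phi(T)-\phi(\hat t),\quad& F_6&=c+(1+T-\hat t)\,u_+(\hat s).
\end{aligned}$$

Lemma A.3 and the choice of constants give the required signs, with the coordinates in the order listed in Section A.3.

Consider a common zero. If $\hat t<T$, then $u_+(\hat s)=\pm c$ and $F_6\ne0$. Hence $\hat t=T$ and $u_+(\hat s)=-c$. The other five equations now say that $u_-,X,Z,V,Y$ have also reversed their values. Then so have $P$ and $W$.

The solution therefore has period $2T$ in the time $t$. It is not synchronous, because $Y(0)=1$. ∎

## Appendix B: Proof of Theorem 3.3

Use the notation $a,b,d,\psi$ of (A1). If $b\le0$, then $M$ is triangular or diagonally similar to a symmetric matrix. Since $M$ is Hurwitz, this would give $|\phi(T)|<1$. Hence $b>0$. Replacing $A$ by $A-\epsilon I$ multiplies $\phi$ by $e^{\epsilon t}$, so the last assertion follows from Theorem 3.1.

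By (4), $d=-\dot\phi(0)\ge0$ and $\dot\phi(T)=0$. If $d=0$, then $\psi(T)=0$ and $e^{TM}$ has an eigenvalue of modulus one, which is impossible. Hence $d>0$.

The function $\phi$ either has at most one critical point, or has critical values of strictly decreasing modulus. So $T$ is its first positive critical point, and

$$\phi(T)=-1,\qquad\psi(T)=d/b,\qquad|\phi(t)|<1\ \text{ for }t\ne0,T.$$

Suppose that a sequence of total couplings tending to $A$ admits two-node solutions that do not synchronize. We pass to subsequences without further comment.

### 1. The solutions must contain a reset

For late members of the sequence, (3) gives
$$\tfrac12\tfrac{d}{dt}|\mathbf e|^2\le C\xi^2-\xi^4/12-d\eta^2/2.$$
So the solutions are bounded, by Lemma 3.1. In each limit set, choose an entire solution on which $|\eta|$ is maximal at time zero. This maximum is positive, since otherwise $\xi$ would vanish on the limit set too.

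After normalization we obtain bounded solutions $(\xi_n,\eta_n)$ of (A1), with gains $q_n$ and coefficients tending to $a,b,d$, such that $|\eta_n|\le1=\eta_n(0)$. Formula (5), with $t_0\to-\infty$, gives

$$(\xi_n,\eta_n)(t)=\int_0^\infty(\psi_n,\phi_n)(r)\,\eta_n(t-r)\,\pi_{n,t}(dr). \tag{B1}$$

The kernels $(\psi_n,\phi_n)$ converge to $(\psi,\phi)$ and decay at a uniform exponential rate. Thus the $\xi_n$ are uniformly bounded, and $\eta_n\to\eta$ locally uniformly.

Suppose that $t_n\to t_*$, $\eta_n(t_n)\to\varsigma\in\{1,-1\}$ and $\dot\eta_n(t_n)\to0$. By (B1), any vague limit $\pi$ of $\pi_{n,t_n}$ satisfies
$$\varsigma=\int\phi(r)\eta(t_*-r)\,\pi(dr).$$
So $\pi$ is a probability measure on $\{0,T\}$, and $\eta(t_*-T)=-\varsigma$ if $\pi\{T\}>0$. The first component of (B1) then gives $\xi_n(t_n)\to-\varsigma\,\pi\{T\}\,d/b$. On the other hand, $\dot\eta_n(t_n)\to0$ gives $\xi_n(t_n)\to-\varsigma d/b$. Hence $\pi\{T\}=1$.

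Since $\pi_{n,t}[0,r]=1-\exp(-\int_{t-r}^tq_n)$, the integral $\int_{t_n-r}^{t_n}q_n$ tends to $0$ for $r<T$ and to $\infty$ for $r>T$. In particular,

$$(\xi_n,\eta_n)(t)\to-\varsigma\,(\psi,\phi)(t-t_*+T)$$

locally uniformly on $(t_*-T,t_*)$.

Apply this first with $t_n=0$, obtaining $\eta(-T)=-1$. Apply it again at minimizers $t_n$ of $\eta_n(t)+(t+T)^2$, which tend to $-T$. We conclude that:

- $q_n\to0$ in $L^1_{\rm loc}$ on $(-2T,-T)\cup(-T,0)$;
- $\int_{-3T/2}^{-T/2}q_n\to\infty$;
- the limit $\xi$ of $\xi_n$ jumps from $d/b$ to $0$ at $t=-T$.

### 2. Two nodes cannot produce this reset

The gain $q_n$ is at least a quarter of the squared $x$-coordinate of either node, and at most the larger of these squares. So the coordinate $x_n$ of one node tends to zero in $L^2_{\rm loc}$ on the two open intervals, while its maximum modulus on $[-3T/2,-T/2]$ tends to infinity. Choose $t_0\in(-2T,-3T/2)$ with $x_n(t_0)\to0$.

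The coupling term of this node is linear in $(\xi_n,\eta_n)$, and so is $\dot\eta_n+\kappa\eta_n$. Integrating the $y$-equation therefore gives $\dot x_n=\gamma x_n-x_n^3/3+G_n$, where

$$G_n(t)=c_0e^{-\kappa t}+c_1\xi_n(t)+\int_{t_0}^te^{-\kappa(t-r)}(c_2\xi_n+c_3\eta_n-\omega^2x_n)(r)\,dr.$$

The constants $c_i$ depend on $n$. Put $L_n=\sum|c_i|$ and $h_n=\max_{[t_0,-T/2]}|x_n|$, so that $h_n\to\infty$. The equation at a maximum point gives $h_n^3\le C(h_n+L_n)$. Hence $L_n\to\infty$ and $h_n=o(L_n)$.

It follows that, locally uniformly on $[t_0,-T/2]\setminus\{-T\}$,

$$\frac{G_n}{L_n}\to G=\bar c_0e^{-\kappa t}+\bar c_1\xi+\int_{t_0}^te^{-\kappa(t-r)}(\bar c_2\xi+\bar c_3\eta)\,dr,\qquad\sum|\bar c_i|=1.$$

If $G$ were nonzero at some point, then $G_n\to\pm\infty$ uniformly on an interval. There $x_n$ could cross $[-1,1]$ at most once, and in a time tending to zero. This contradicts $x_n\to0$ in $L^2_{\rm loc}$. So $G=0$ on both sides of $-T$.

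The jump of $\xi$ now forces $\bar c_1=0$. Applying $d/dt+\kappa$ gives $\bar c_2\psi+\bar c_3\phi=0$ on an interval, so $\bar c_2=\bar c_3=0$. Then $\bar c_0=0$ as well, a contradiction. ∎

## References

1. W. Lohmiller and J.-J. E. Slotine, "On contraction analysis for non-linear systems," *Automatica* **34**, 683 (1998).
2. W. Wang and J.-J. E. Slotine, "On partial contraction analysis for coupled nonlinear oscillators," *Biol. Cybern.* **92**, 38 (2005).
3. B. Y. Zhang, M. Asadi-Zeydabadi, and R. Tagg, "Complete synchronization of coupled oscillators based on contraction theory," arXiv:2112.05912.
4. G.-B. Stan and R. Sepulchre, "Analysis of interconnected oscillators by dissipativity theory," *IEEE Trans. Autom. Control* **52**, 256 (2007).
5. Z. Aminzare and E. D. Sontag, "Some remarks on spatial uniformity of solutions of reaction-diffusion PDE's and a related synchronization problem for ODE's," arXiv:1312.7145.
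6. K.-W. Chen and T.-Y. Hsiao, "Global complete synchronization in networks of identical Stuart–Landau oscillators," arXiv:2601.10234.
7. M. Margaliot and G. Langholz, "Necessary and sufficient conditions for absolute stability: the case of second-order systems," *IEEE Trans. Circuits Syst. I* **50**, 227 (2003).
8. A. P. Molchanov and Ye. S. Pyatnitskiy, "Criteria of asymptotic stability of differential and difference inclusions encountered in control theory," *Syst. Control Lett.* **13**, 59 (1989).
9. M. Shub, *Global Stability of Dynamical Systems* (Springer, 1987).
10. C. Conley, *Isolated Invariant Sets and the Morse Index* (American Mathematical Society, 1978).
11. W. Kulpa, "The Poincaré–Miranda theorem," *Amer. Math. Monthly* **104**, 545 (1997).
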